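# Exact Limits of Risk Extrapolation for Classification under Hard Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk Extrapolation (REx) selects the best predictor whose risk is equal across training domains. Its guarantee for unrestricted predictors uses interventions on all inputs at once. We determine how far this requirement can be weakened for $q$-class prediction with population log loss. Our causal models are finite, positive, homoskedastic and fully observed, and the domains are all $do()$ interventions on a family of target sets closed under subsets.

The graph and the target sets determine an integer $L\in\{1,\dots,q\}$. We prove that the worst-case amount by which an equal-risk predictor can undercut the causal mechanism is exactly $\log(q/L)$. If $L=q$, REx recovers the mechanism in every such model, and a finite penalty suffices. If $L<q$, then for suitable alphabet sizes it fails for almost every choice of the input mechanisms. When the children of the label are pairwise adjacent and no target set contains them all, a non-causal predictor can have exactly equal and arbitrarily small risks.

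## 1 Introduction

A classifier that reads the label off its effects can fail when those effects are manipulated. **Risk Extrapolation (REx)** (Krueger et al., 2021) aims to prevent this by requiring the same risk in every training domain.

Krueger et al. give two guarantees. For linear models, three $do()$ interventions on each input, one input at a time, identify the causal coefficients. For unrestricted predictors, equal risk under *all* interventions identifies the causal mechanism. The proof of the second result sets every input simultaneously, which few experiments can do. We ask which smaller interventions would be enough, and how badly REx can fail without them.

We answer both questions for population log loss in finite, positive, homoskedastic models without hidden variables, given every $do()$ intervention on the permitted target sets. Both answers depend on one combinatorial quantity, the **split number** $L$. For a label with $q$ classes, our contributions are:

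1. A proof that no equal-risk predictor beats the causal mechanism by more than $\log(q/L)$, and that REx recovers the mechanism when $L=q$.
2. A construction that approaches this bound for every graph and every family of targets closed under subsets.
3. A proof that failure is generic when $L<q$, for suitable alphabet sizes.

Table 1 compares REx with **group distributionally robust optimization (DRO)**.

| Edges among the children | $L$, for $k<d$ | Least $k$ for REx | Least $k$ for DRO |
|---|---|---|---|
| None | $\min\{q,\lfloor \frac{d}{d-k}\rfloor\}$ | $d-\lfloor d/q\rfloor$ | $d$ |
| Path | $\min\{q,\lfloor \frac{d+1}{d-k+1}\rfloor\}$ | $\min\{d,\ d+1-\lfloor \frac{d+1}{q}\rfloor\}$ | $d$ |
| Complete | $1$ | $d$ | $d$ |

*Table 1. The inputs are $d$ children of the label, and at most $k$ are set at once. The last two columns give the size needed for recovery in every model of the class defined in Section 2.1.*

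## 2 Background & Related work

### 2.1 Models and domains

Let $G$ be a directed acyclic graph on a set $V$ of inputs and a label $Y\in[q]$, where $q\ge2$. Write $D$ for the children of $Y$, and $pa(v)$ for the parents of $v$ *other than* $Y$.

A **structural causal model (SCM)** on $G$ specifies a mechanism $f_Y(y|x)$, which depends only on the parents of $Y$. It also specifies tables $p_v(x_v|x_{pa(v)},y)$, which depend on $y$ only if $v\in D$. A mechanism may ignore some of its parents. We call an SCM **regular** if:

1. Each input has a finite alphabet $\mathcal X_v$.
2. All conditional probabilities are positive.
3. It is **homoskedastic**: the entropy of $f_Y(\cdot|x)$ is a constant $H$.

Fix a nonempty family $\mathcal S$ of subsets of $V$ that is closed under taking subsets. The **training domains** are the interventions $do(X_S=s)$ for all $S\in\mathcal S$ and $s\in\mathcal X_S$. Their distributions are
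$$P_{S,s}(x,y)=f_Y(y|x)\,P^y_{S,s}(x),\qquad P^y_{S,s}(x)=\mathbf 1[x_S=s]\prod_{v\notin S}p_v(x_v|x_{pa(v)},y).\tag{1}$$

### 2.2 Robust optimization and REx

A predictor is any positive conditional distribution $f(y|x)$. Its risk in domain $e$ is $\mathcal R_e(f)=-\mathbb E_e\log f(Y|X)$.

An **equalizer** has the same risk in all training domains, and a **REx solution** is an equalizer of least risk $r^*$. The mechanism $f_Y$ is an equalizer with risk $H$. The observational domain has full support, so the equalizers of risk at most $H$ form a compact set, and REx solutions exist.

**MM-REx** minimizes
$$\max\Big\{\sum_e\lambda_e\mathcal R_e(f):\ \sum_e\lambda_e=1,\ \lambda_e\ge\lambda_{\min}\Big\}.$$
The case $\lambda_{\min}=0$ is DRO (Sagawa et al., 2020). **V-REx** adds a variance penalty to the sum of the risks. An equalizer with risk below $H$ beats $f_Y$ under both objectives, whatever their hyperparameters.

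### 2.3 Invariance and causality

Eastwood et al. (2022) and Wang et al. (2024) weaken the conditions under which equal risks identify *linear* models. For nonlinear predictors, Rojas-Carulla et al. (2018), Christiansen et al. (2022) and Bing et al. (2023) show that the causal predictor is minimax over rich sets of interventions. Kühne et al. (2026) study worst-case optimality of the stable-blanket predictor, assuming domains in which all intervened children are replaced by noise together. They construct better predictors when a graphical condition fails.

Peters et al. (2016) and Gu et al. (2024) search over *subsets* of inputs, using other notions of invariance. The closest negative result is by Rosenfeld et al. (2021). In a Gaussian model, they construct a nonlinear predictor that is nearly optimal for penalized invariance objectives but fails on distant domains.

Our results differ in three ways:

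1. They give a necessary and sufficient condition for REx on every graph, including cases where no domain intervenes on all children.
2. They determine the worst-case size of the failure.
3. Our counterexamples have *exactly* equal risks under *every* intervention on the permitted targets.

### 2.4 Reliable communication

Our construction treats intervened variables as corrupted messengers. Detecting corruption with random keys is an idea from reliable communication (Rabin & Ben-Or, 1989; Franklin & Wright, 2000), where families of corruptible sets are also standard (Hirt & Maurer, 2000). We also borrow list decoding (Elias, 1957) and unbiased loss correction (Natarajan et al., 2013). Passing from one example to almost all parameters follows the pattern of Meek (1995).

## 3 The Limits of Risk Extrapolation

Two small examples show what the general result has to capture.

**Extrapolation can cancel the label.** Let $Y\in\{1,2\}$ have two children with no other parents. Write $*$ for leaving a child alone. Write $j$ for setting it to an independent draw from its law given $Y=j$. Then
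$$P_{1*}+P_{*2}-P_{**}=P_{12},$$
as can be checked separately on $Y=1$ and $Y=2$. The left side sets at most one variable at a time. On the right side, the children say nothing about $Y$. So an equalizer gains nothing from them.

**One edge can prevent this.** Now add an edge $X_1\to X_2$. Both children report the label, $X_1$ also holds a long random key, and $X_2$ copies that key. An intervention on $X_2$ alone almost never guesses the key. A predictor can therefore trust $X_2$ when the copy matches and trust $X_1$ otherwise. It is almost always right under every single-variable intervention.

### 3.1 The split number

An **$n$-split** consists of disjoint, possibly empty sets $C,A_1,\dots,A_n\subseteq V$ such that:

- **(a)** $D\subseteq C\cup A_1\cup\dots\cup A_n$;
- **(b)** $pa(v)\subseteq C\cup A_i$ for all $v\in A_i$;
- **(c)** $C\cup\bigcup_{j\ne i}A_j\in\mathcal S$ for every $i$.

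Once $C$ is held fixed, the blocks $A_i$ respond to the label separately. We must be able to intervene on $C$ together with all blocks but any one.

The **split number** $L$ is the largest $n\le q$ for which an $n$-split exists. Taking $C=\emptyset$ and $A_1=V$ shows that $L\ge1$.

### 3.2 Conditions for REx to recover the causal mechanism

Each result below is followed by a sketch. Full proofs are in the appendices.

**Theorem 1.** *In every regular SCM on $G$, we have $r^*\ge H-\log(q/L)$. If $L=q$, then $f_Y$ is the unique REx solution, and the unique minimizer of MM-REx for every $\lambda_{\min}\le-1$.*

**Proof Sketch.** An affine combination of training domains simulates an experiment in which the $L$ blocks respond to $L$ distinct labels, and a random one of these is the true label. This reveals at most $\log(q/L)$ nats. When $L=q$, inclusion–exclusion gives a combination with coefficients in $[-1,1]$.

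**Theorem 2.** *Let $L<q$ and $\eta\in(0,1)$. Every regular SCM on $G$ can be extended, by appending coordinates to its inputs, to a regular SCM on $G$ with the same $f_Y$ and with $r^*\le\log L+\eta$. If $f_Y$ is uniform, then every REx solution of the extension has risk at least $\frac1q\log\frac1\eta$ under some intervention $do(X=x)$.*

**Proof Sketch.** We put a key on every edge between inputs. If $n$ labels can each explain the observed pattern of matches, their explanations yield an $n$-split. So the label can be narrowed to a list of size at most $L$. An unbiased correction then makes the risks exactly equal, despite noise and lucky guesses.

Taking $f_Y$ uniform, so that $H=\log q$, gives our main formula.

**Corollary 1.** *For every $G$, $\mathcal S$ and $q$,*
$$\sup_{\text{regular SCMs on }G}\,(H-r^*)=\log\frac qL .$$
*REx recovers $f_Y$ in every regular SCM on $G$ if and only if $L=q$.*

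**Remark.** The supremum does not rely on $Y$ ignoring its parents. It is also approached when $Y$ is the sum modulo $q$ of its parents and a nearly uniform noise variable.

The keys make the failure large, but failure also occurs without designed mechanisms. Let $\deg v$ be the number of inputs adjacent to $v$.

**Theorem 3.** *Let $L<q$. Suppose $|\mathcal X_v|$ is a multiple of $q\,2^{\deg v}$ for $v\in D$, and of $2^{\deg v}$ for $v\notin D$. Fix any positive homoskedastic $f_Y$. For Lebesgue-almost every choice of the tables $(p_v)$, there are equalizers arbitrarily close to $f_Y$ with risk below $H$.*

**Proof Sketch.** For generic tables, no nonzero signed combination of domains makes $f_Y$ stationary. We check this at one model with keys, after showing that the relevant spaces have their generic dimension there. We can then lower all risks by the same amount.

Finally, we record what happens without negative weights.

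**Proposition 1.** *The mechanism $f_Y$ minimizes the DRO objective in every regular SCM on $G$ if and only if $D\in\mathcal S$. In that case it is the unique minimizer.*

## 4 Examples

Let $d=|D|$, and let $\mathcal S$ consist of all sets of size at most $k$, where $k<d$.

**Many classes.** By (a) and (c), every block contains at least $d-k$ children. So on any graph, guaranteed recovery requires $k\ge(1-1/q)d$. With more classes than children, REx needs interventions as large as those DRO needs.

**Interacting children.** By (b), no edge joins two different blocks. If the children are pairwise adjacent, then $L=1$ even for $k=d-1$. Theorem 2 then gives equalizers of arbitrarily small risk.

**Only children.** Suppose $V=D$. Any disjoint, mutually non-adjacent sets of $d-k$ vertices form a split, with $C$ the remaining vertices. So $L$ is the largest number of such sets, capped at $q$. For $k=d-1$, this is the independence number of the graph on the children, capped at $q$. On a path, $n$ such sets exist exactly when $n(d-k)+n-1\le d$. This proves the entries for REx in Table 1.

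**The data are sufficient.** By (1),
$$p_v(x_v|x_{pa(v)},y)=P_\emptyset(x,y)\,/\,P_{\{v\},x_v}(x,y).$$
Hence the domains with $k=1$ already determine every table, and so determine $f_Y$. For $k\ge1$, the failures above are due to the REx criterion.

## 5 Conclusion

For regular models and log loss, the split number says exactly when hard interventions guarantee that REx finds the causal mechanism. It also gives the largest advantage that a non-causal equalizer can have. Negative weights can reduce the required intervention size, but by at most a $1/q$ fraction of the number of children.

Our results concern population risks, unrestricted predictors and all intervention values. They do not cover soft interventions or hidden confounders, and Theorem 3 does not bound the size of the generic gap.

# Appendices

## A Proof of Theorem 1

Fix an $n$-split with $n=L$ and a value $c\in\mathcal X_C$. Let $B$ be the set of inputs outside the split. For a label $j$, put
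$$K_i(x_{A_i}|j)=\prod_{v\in A_i}p_v(x_v|x_{pa(v)},j),$$
evaluated at $x_C=c$. By (b), this is a distribution on $\mathcal X_{A_i}$. For $t\in[q]^n$, define
$$\mu_t(x)=\mathbf 1[x_C=c]\prod_{v\in B}p_v(x_v|x_{pa(v)})\prod_{i=1}^nK_i(x_{A_i}|t_i).$$
The factors indexed by $B$ involve no label, by (a). Summing in reverse topological order shows that $\mu_t$ is a distribution.

For $T\subseteq[n]$, let $t[T\leftarrow y]$ be $t$ with its entries in $T$ replaced by $y$, and set
$$Q_{T,t}(x,y)=f_Y(y|x)\,\mu_{t[T\leftarrow y]}(x).$$
By (1), this is a mixture of interventions on $S_T=C\cup\bigcup_{i\notin T}A_i$. The mixture sets $X_C=c$ and draws the value of each block $i\notin T$ from $K_i(\cdot|t_i)$. If $T\ne\emptyset$, then $S_T\in\mathcal S$ by (c).

**An extrapolated domain.** Let $T\ne\emptyset$ and $j=n-|T|$, so that $j<q$. Define $\nu_T(x,y)$ to be $f_Y(y|x)$ times the average of $\mu_t(x)$ over those $t$ that equal $y$ on $T$ and whose other entries are distinct and different from $y$.

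Now average $Q_{T,t}$ over uniformly random distinct labels $(t_i)_{i\notin T}$. A given $y$ occupies each of these $j$ positions with probability $1/q$, and is otherwise absent. So the average equals
$$\Big(1-\frac jq\Big)\nu_T+\frac1q\sum_{i\notin T}\nu_{T\cup\{i\}}.$$
The coefficients sum to one, and the first is positive. By downward induction on $|T|$, every $\nu_T$ is an affine combination of training distributions. The same is then true of
$$\nu(x,y):=\frac1n\sum_{i=1}^n\nu_{\{i\}}(x,y)=\frac qn\,f_Y(y|x)\,\mathbb E_t\big[\mathbf 1[y\in t]\,\mu_t(x)\big],$$
where $t$ is now a uniformly random list of $n$ distinct labels. Since $\nu$ is nonnegative, it is a probability distribution.

**The bound.** An equalizer $f$ with risk $r$ also has risk $r$ under $\nu$, and $f_Y$ has risk $H$ under $\nu$. By Jensen's inequality,
$$H-r=\mathbb E_\nu\log\frac{f(Y|X)}{f_Y(Y|X)}\le\log\Big(\frac qn\,\mathbb E_t\,\mathbb E_{x\sim\mu_t}\sum_{y\in t}f(y|x)\Big)\le\log\frac qn.\tag{2}$$

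**Recovery.** Suppose $n=q$, and take $t=(1,\dots,q)$. For each $y$, adding the index $y$ to $T$ or removing it leaves $t[T\leftarrow y]$ unchanged. Hence $\sum_T(-1)^{|T|}Q_{T,t}=0$, that is,
$$f_Y(y|x)\,\mu_t(x)=\sum_{T\ne\emptyset}(-1)^{|T|+1}Q_{T,t}(x,y).$$
If all blocks are nonempty, the targets $S_T$ are distinct, so each training domain receives a weight in $[-1,1]$. If some block is empty, then $S_\emptyset\in\mathcal S$, and the left side is itself a mixture of training domains.

Average uniformly over $c$. In both cases we obtain an affine combination, with weights at least $-1$, that equals $f_Y(y|x)\mu(x)$ for a distribution $\mu$ of full support. Under it, any predictor $f$ has risk
$$H+\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(f_Y(\cdot|x)\,\|\,f(\cdot|x)\big).$$
This exceeds $H$ unless $f=f_Y$. It equals the common risk when $f$ is an equalizer, and it is a lower bound on the MM-REx objective when $\lambda_{\min}\le-1$. Both of these equal $H$ at $f_Y$. ∎

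## B Proofs of Theorem 2 and Proposition 1

### B.1 The keyed model

Fix an integer $M\ge2$ and $\varepsilon\in(0,1)$. A *noisy copy* of a variable equals it with probability $1-\varepsilon$, and is otherwise a fresh uniform draw. The inputs of the **keyed model** have the following coordinates:

1. For each edge $u\to v$ between inputs, $u$ holds a uniform key $a_{uv}\in[M]$, and $v$ holds a noisy copy $b_{uv}$ of it.
2. Each $v\in D$ holds a vote $l_v$, which is a noisy copy of $Y$.
3. Each $v\in V$ holds a fair bit $\rho_v$.

All the tables are positive. Under each $P^y_{S,s}$, the pairs $(a_{uv},b_{uv})$, the votes and the bits are mutually independent.

A **pattern** $z$ assigns a bit $z_{uv}$ to each edge between inputs and a label $z_v$ to each $v\in D$. The pattern $z(x)$ of an input has $z_{uv}=\mathbf 1[a_{uv}=b_{uv}]$ and $z_v=l_v$. We say that $z$ **fits** $(S,y)$ if:

- **(F1)** $z_v=y$ for all $v\in D\setminus S$;
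- **(F2)** $z_{uv}=1$ whenever $v\notin S$;
- **(F3)** $z_{uv}=0$ whenever $u\notin S$ and $v\in S$.

Let $\Lambda(z)$ be the set of labels $y$ such that $z$ fits $(S,y)$ for some $S\in\mathcal S$.

**Lemma 1.** *Every pattern satisfies $|\Lambda(z)|\le L$.*

*Proof.* Suppose $z$ fits $(S_1,y_1),\dots,(S_n,y_n)$, where $S_i\in\mathcal S$, the labels are distinct, and $n\ge2$. We show that the disjoint sets
$$C=\bigcap_jS_j,\qquad A_i=\Big(\bigcap_{j\ne i}S_j\Big)\setminus S_i$$
form an $n$-split.

By (F1), a child of $Y$ lies outside at most one $S_i$, which gives (a). Condition (c) holds because $C\cup\bigcup_{j\ne i}A_j\subseteq S_i$.

For (b), take an edge $u\to v$ between inputs with $v\in A_i$. Since $v\notin S_i$, (F2) gives $z_{uv}=1$. For each $j\ne i$ we have $v\in S_j$, so (F3) forces $u\in S_j$. Thus $u\in C\cup A_i$. ∎

### B.2 Proof of Theorem 2

Append the keyed coordinates to the given SCM, leaving its original coordinates and $f_Y$ unchanged. The result is regular. In any training domain, conditionally on $Y=y$, the new coordinates have the law $P^y_{S,s}$ of the keyed model. Our predictor uses only these coordinates.

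**Removing the bias.** Define
$$\phi_{uv}(1)=\frac{\mathbf 1[a_{uv}=b_{uv}]-1/M}{(1-\varepsilon)(1-1/M)},\qquad \phi_{uv}(0)=1-\phi_{uv}(1),\qquad \psi_v(i)=\frac{\mathbf 1[l_v=i]-\varepsilon/q}{1-\varepsilon},$$
and let
$$\omega_z(x)=\prod_{u\to v}\phi_{uv}(z_{uv})\prod_{v\in D}\psi_v(z_v).$$
These weights have three properties.

1. For every $x$, $\sum_z\omega_z(x)=1$.
2. Under $P^y_{S,s}$, the mean of $\omega_z$ is zero unless $z$ fits $(S,y)$. Indeed, $\mathbb E\psi_v(i)=\mathbf 1[i=y]$ if $v\notin S$. Also, $\mathbb E\phi_{uv}(1)$ equals $1$ if $v\notin S$, and equals $0$ if $u\notin S$ and $v\in S$. The factors are independent, so any violation of (F1)–(F3) makes the mean zero.
3. As $\varepsilon\to0$ and $M\to\infty$, we have $\max_x|\omega_z(x)-\mathbf 1[z=z(x)]|\to0$. The number of patterns does not depend on $\varepsilon$ or $M$.

Choose $\delta$ with $1-2\delta=e^{-\eta}$, and let $r=\log L+\eta$. Set
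$$F(y,z)=\begin{cases}r&\text{if }y\in\Lambda(z),\\ \log(q/\delta)&\text{otherwise,}\end{cases}\qquad g_y(x)=\exp\Big(-\sum_z\omega_z(x)F(y,z)\Big).$$
Properties 1 and 2 give
$$\mathbb E_{P^y_{S,s}}\big[-\log g_y(X)\big]=r\qquad\text{for all }y,\ S\in\mathcal S\text{ and }s.\tag{3}$$
By Lemma 1, $\sum_ye^{-F(y,z)}\le(1-2\delta)+\delta<1$. By property 3, we can therefore fix $\varepsilon$ and $M$ so that $\sum_yg_y(x)<1$ for all $x$.

**Normalizing without changing the risks.** Let $\alpha=g_1(x)$ and $\gamma=\sum_{y\ge2}g_y(x)$, so that $\alpha+\gamma<1$. Consider the monic quadratic
$$\chi(\tau)=\alpha^2(1-\tau)+\gamma^2\tau-\tau(1-\tau).$$
It has $\chi(0)=\alpha^2>0$ and $\chi(1)=\gamma^2>0$, while
$$\chi\Big(\frac{\alpha}{\alpha+\gamma}\Big)=\alpha\gamma\big(1-(\alpha+\gamma)^{-2}\big)<0.$$
So its roots $\tau_0<\tau_1$ lie in $(0,1)$, and they satisfy $\tau_0\tau_1=\alpha^2$ and $(1-\tau_0)(1-\tau_1)=\gamma^2$.

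Let $\pi$ be the parity of all the bits $\rho_v$, and define the predictor
$$f(1|x)=\tau_\pi,\qquad f(y|x)=(1-\tau_\pi)\,g_y(x)/\gamma\quad\text{for }y\ge2.$$
For each $y$, the geometric mean of $f(y|x)$ over the two values of $\pi$ is $g_y(x)$.

We have $V\notin\mathcal S$, since otherwise $C=V$ would give a $q$-split. So in every training domain, conditionally on $Y$, the parity is fair and independent of the keys, copies and votes. By (3), $f$ has risk exactly $r$ in every training domain. Hence $r^*\le\log L+\eta$.

**Failure at test time.** Let $f_Y$ be uniform, and let $f$ be any REx solution. Then $H-r^*\ge\log(q/L)-\eta$, so (2) gives
$$\mathbb E_t\,\mathbb E_{x\sim\mu_t}\sum_{y\in t}f(y|x)\ge e^{-\eta}\ge1-\eta.$$
Each list $t$ omits a label, because $L<q$. Hence $f(y|x)\le\eta$ for some $x$ and $y$. Under $do(X=x)$ the label is uniform, so the risk is at least $\frac1q\log\frac1\eta$. ∎

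### B.3 Proof of Proposition 1

Suppose $D\in\mathcal S$. By (1), the uniform mixture of the domains $do(X_D=s)$ has the form $f_Y(y|x)\mu(x)$, with $\mu$ of full support. Every $f\ne f_Y$ has risk above $H$ under this mixture, and hence in some training domain.

Suppose instead that $D\notin\mathcal S$. Then $D\setminus S\ne\emptyset$ for all $S\in\mathcal S$. Take the keyed model with $Y$ uniform, and let $N(x)$ count the votes equal to $1$. Perturb the uniform predictor by adding $\tau N(x)$ to the probability of label $1$ and subtracting it from that of label $2$. In domain $(S,s)$, the derivative of the risk at $\tau=0$ is
$$\mathbb E[N|Y=2]-\mathbb E[N|Y=1]=-(1-\varepsilon)\,|D\setminus S|<0.$$
There are finitely many domains, so a small $\tau>0$ lowers every risk. ∎

## C Proof of Theorem 3

For each label $y$, define the following subspaces of $\mathbb R^{\mathcal X}$:
$$W_{S,y}=\mathrm{span}\{P^y_{S,s}:s\in\mathcal X_S\},\qquad W_y=\sum_{S\in\mathcal S}W_{S,y}.$$
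The space $W_{S,y}$ consists of the functions $g(x_S)\prod_{v\notin S}p_v$, and has dimension $|\mathcal X_S|$. We first show that $\bigcap_yW_y=\{0\}$ for almost all tables.

**A dimension bound for all tables.** Write $S_0\prec S$ if $S_0\subsetneq S$ and $pa(v)\subseteq S$ for every $v\in S\setminus S_0$. In that case $\prod_{v\in S\setminus S_0}p_v$ is a function of $x_S$ for fixed $y$, so $W_{S_0,y}\subseteq W_{S,y}$.

Let $U_{S,y}=\sum_{S_0\prec S}W_{S_0,y}$, and choose a complement of $U_{S,y}$ in $W_{S,y}$ for each $S\in\mathcal S$. By induction on $|S|$, these complements together span every $W_{S,y}$ with $S\in\mathcal S$. Therefore
$$\dim W_y\le\sum_{S\in\mathcal S}\big(|\mathcal X_S|-\dim U_{S,y}\big).\tag{4}$$

**A reference model.** Take the keyed tables with $M=2$ and $\varepsilon=1/2$. Replace each bit $\rho_v$ by a uniform variable with the number of values needed to give the alphabet size $|\mathcal X_v|$. Each $W_{S,y}$ is then a tensor product with one factor for each edge, each vote and each $\rho_v$.

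For an edge $u\to v$, the copying kernel is $\kappa(b|a)=\frac12+\frac14(-1)^{a+b}$. The functions
$$\xi_0=\kappa,\qquad\xi_1=(-1)^a\kappa,\qquad\xi_2=1,\qquad\xi_3=(-1)^b$$
form a basis of the functions of $(a,b)$. The corresponding factor of $W_{S,y}$ is spanned as follows.

| Endpoints in $S$ | neither | $u$ only | $v$ only | both |
|---|---|---|---|---|
| Spanning vectors | $\xi_0$ | $\xi_0,\xi_1$ | $\xi_2,\xi_3$ | all four |

For a vote, use as a basis its $q$ conditional laws given $Y=i$, which are linearly independent. For $\rho_v$, use any basis containing the constant function.

Let $\mathcal B$ be the tensor product of these bases. Then $W_{S,y}$ is spanned by the set $\mathcal B_{S,y}$ of vectors in $\mathcal B$ whose factors obey these rules:

- A factor $\xi_0$ on $u\to v$ requires that $v\in S$ imply $u\in S$.
- A factor $\xi_1$ requires $u\in S$.
- A factor $\xi_2$ or $\xi_3$ requires $v\in S$.
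- A vote factor at $v$ with index $i\ne y$, or a nonconstant factor for $\rho_v$, requires $v\in S$.

**Equality holds in (4) at the reference model.** Suppose $\zeta\in\mathcal B_{S,y}\cap\mathcal B_{S',y}$ and $S\not\subseteq S'$. Each rule is preserved under intersection, so $\zeta\in\mathcal B_{S\cap S',y}$.

Take an edge $u\to v$ with $v\in S\setminus S'$. Its factor is $\xi_0$ or $\xi_1$, because $v\notin S'$. Either one forces $u\in S$. Hence $S\cap S'\prec S$.

It follows that the sets $\mathcal B_{S,y}\setminus\bigcup_{S_0\prec S}\mathcal B_{S_0,y}$, for $S\in\mathcal S$, are pairwise disjoint. They lie in $W_y$, and their sizes are the summands of (4). This proves equality.

**The intersection is trivial at the reference model.** Every $W_y$ is spanned by a subset of $\mathcal B$. So a nonzero intersection would contain some $\zeta\in\mathcal B$.

Define a pattern $z$ from $\zeta$. Let $z_v$ be the index of its vote factor at $v$, and let $z_{uv}=1$ exactly when its factor on $u\to v$ is $\xi_0$ or $\xi_1$. By the rules above, $\zeta\in\mathcal B_{S,y}$ implies that $z$ fits $(S,y)$. Thus $\Lambda(z)=[q]$, which contradicts Lemma 1 because $L<q$.

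**Passing to generic tables.** The positive tables form an open subset of an affine space. A matrix whose entries are polynomials in the tables has, almost everywhere, at least the rank it has at the reference model. This is because a nonzero minor vanishes only on a null set.

Apply this to the spanning vectors of each $U_{S,y}$. By (4) and the equality case, $\dim W_y$ is almost everywhere *at most* its reference value.

Next consider the map
$$\Delta:\bigoplus_yW_y\to(\mathbb R^{\mathcal X})^{q-1},\qquad(w_1,\dots,w_q)\mapsto(w_y-w_1)_{y\ge2}.$$
Its image is spanned by vectors polynomial in the tables, so its rank is almost everywhere *at least* its reference value. Therefore
$$\dim\bigcap_yW_y=\sum_y\dim W_y-\operatorname{rank}\Delta$$
is almost everywhere at most its reference value, which is zero.

**Lowering all risks together.** Fix tables with $\bigcap_yW_y=\{0\}$, and let $\mathcal P$ be the linear span of the training distributions. For $\theta\in\mathbb R^{\mathcal X\times[q]}$, let $f_\theta(y|x)\propto f_Y(y|x)e^{\theta(x,y)}$. Define a smooth map $\Psi$ into the dual space $\mathcal P^*$ by
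$$\Psi(\theta)(\nu)=-\sum_{x,y}\nu(x,y)\log f_\theta(y|x).$$
Write $\nu_X$ for the $x$-marginal of $\nu$. The derivative of $\Psi$ at $0$ sends $\theta$ to the functional
$$\nu\mapsto\sum_{x,y}\theta(x,y)\big(\nu_X(x)f_Y(y|x)-\nu(x,y)\big).$$

Suppose all these functionals vanish at $\nu=\sum\lambda_{S,s}P_{S,s}$. Then $\nu(x,y)=\nu_X(x)f_Y(y|x)$. Dividing by $f_Y$ and using (1) gives $\nu_X=\sum\lambda_{S,s}P^y_{S,s}\in W_y$ for every $y$. Hence $\nu_X=0$, and so $\nu=0$.

The derivative is therefore onto, and $\Psi$ maps every neighbourhood of $0$ onto a neighbourhood of $\Psi(0)$. Let $\mathbf 1\in\mathcal P^*$ be the total-mass functional. In any neighbourhood of $0$, we can solve $\Psi(\theta)=\Psi(0)-\tau\mathbf 1$ for some $\tau>0$. The predictor $f_\theta$ then has risk $H-\tau$ in every training domain. ∎
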